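\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Ex}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\ZZ}{\Z_{p^r}}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ee}{\mathbf e}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Sliding list decoding of convolutional codes over integer residue rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over an erasure channel, a convolutional code over $\ZZ$ is list decoded by
moving a window along the received sequence and finding all values of the
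missing symbols that satisfy the parity checks of the window. In this paper we
show that consecutive windows can share almost all of this work. Fix $p$ and
the length of the code. Suppose it is known that every window has at most $e$
missing symbols, in at most $\beta$ bursts, and that its list is a coset of a
module with at most $g$ generators. We give a Monte Carlo decoder that runs
along the whole sequence and finds the exact list size and all candidates for
the current block with $\Ot(r\beta^{\omega-1})$ bit operations per window. It
finds an element and generators of the whole list with
$\Ot(re(\beta^{\omega-2}+g))$ bit operations per window. Here $\omega$ is any
constant in $(9/4,3]$, and the memory and the delay enter only through
logarithmic factors. The bounds hold for every code and for every such erasure
pattern that is independent of the random choices of the decoder. We also give
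a deterministic decoder, whose cost depends polynomially on the window length.
\end{abstract}

\begin{keyword}
Convolutional codes, finite rings, erasure channel, list decoding, complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

When a convolutional code is used over an erasure channel, the lost symbols are
the unknowns of a linear system, and the receiver can solve for them inside a
window that moves along the sequence. For codes over finite fields this
approach was developed in \cite{TRS}. Later variants reduce the delay
\cite{AL}, use first order representations \cite{LR}, or work with a generator
matrix \cite{LPV}. Over $\ZZ$ a symbol may be determined only in part, and it
is natural to ask for the list of all solutions. This question was treated for
block codes in \cite{NPST}, and for convolutional codes by Lieb, Napp and Pinto
\cite{LNP}. For an $(n,k)$ code, delay $T$ and $e$ erasures, the main theorem
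of \cite{LNP} states a cost of
\begin{equation}\label{eq:old}
O(re^2M^{0.8})\ \text{ if } e\le M,\qquad
O(re^{0.8}M^2)\ \text{ if } e>M,\qquad M=(n-k)(T+1),
\end{equation}
operations in $\Z_p$ for each window.

General results in linear algebra lower this cost. To compare them, fix $n$,
$p$ and $r$, and let $e$ and $T$ be proportional to the number $N$ of symbols
in a window, so that \eqref{eq:old} is $O(N^{2.8})$. A Smith form gives the
list in about $N^\omega$ operations \cite{Sto}, where $\omega$ is an exponent
for matrix multiplication, and every $\omega>9/4$ is now available
\cite{OAI,Pass}. Black-box methods, over fields \cite{Wie} or over residue
rings \cite{EGNS,Gie}, can exploit the Toeplitz structure, but their bounds are
at least quadratic in $N$. Over a field, if the erasures form $\beta$ bursts,
solvers for matrices of low displacement rank need about $N\beta^{\omega-1}$
operations \cite{BJS,BJMS,KN}. All these methods start afresh in every window.
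The work closest to ours is on dynamic matrix algorithms with look-ahead
\cite{SM,Kav,BNS}. Over a field, these maintain the rank or the inverse of a
matrix of order $N$ with about $N^{\omega-1}$ operations per update, provided
that the places of future updates are known.

In this paper we give a randomized decoder over $\ZZ$ whose cost per window
depends on $N$ only through logarithmic factors. For fixed $n$ and $p$, it
finds the size of the list and all candidates for the current block with
$\Ot(r\beta^{\omega-1})$ bit operations. If the lists have at most $g$
generators, it describes the whole list with $\Ot(re(\beta^{\omega-2}+g))$ bit
operations. Since $\beta,g\le e$, this is always $\Ot(re^2)$, which removes the
factor $M^{0.8}$ from the first bound in \eqref{eq:old}. For lists of size
polynomial in $N$ it is $\Ot(re^{1.251})$. For a bounded number of bursts, of
any length, the candidates for the current block cost only polylogarithmic time
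in $N$. To our knowledge, the replacement of $N^{\omega-1}$ by
$\beta^{\omega-1}$ is new even over fields.

These are worst-case bounds for each step of a decoder that follows the whole
sequence; they are not bounds for an isolated window. The decoder has to know
the bounds $e$, $\beta$ and $g$. It errs with a prescribed small probability,
provided that the erasures do not depend on its random choices. We also give a
deterministic decoder, which describes the whole list with
$\Ot(r(N^{\omega-1}+eg^{\omega-1}))$ bit operations per window.

The idea is the following. Although future erasures are unknown, we know which
equations they can affect, and all other equations can be eliminated once for
many windows. This principle, and the way of spreading the work over time, come
from the look-ahead algorithms cited above. To use it here, we write the
systems of consecutive windows so that their matrices differ only by diagonal
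matrices with few jumps. We then add $p^r$ times a random Toeplitz matrix. This
does not change the systems modulo $p^r$, but it makes all pivots invertible in
characteristic zero, with denominators whose $p$-part is at most $p^r$. As a
result the order of elimination can be fixed before the erasures are seen, and
every intermediate matrix has a short description. Random Toeplitz matrices are
classical preconditioners \cite{KS}, and random additive perturbations were
used for Smith forms in \cite{EGV}.

Section 2 collects the linear algebra that we need. Section 3 states the
decoding problem, gives the algorithm and proves it correct. The complexity
bounds are proved in Section 4.

\section{Preliminary results}

Fix $\omega\in(2,3]$ such that two $m\times m$ matrices of $t$-bit integers can
be multiplied with $m^\omega t$ bit operations, up to logarithmic factors. By
\cite{OAI,Pass}, any $\omega>9/4$ in this range can be taken.

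Let $f\in\Z[\xi]$ be monic of degree $d$, irreducible modulo $p$, with
coefficients in $\{0,\dots,p-1\}$. On the field $\F=\mathbb Q[\xi]/(f)$, let
$\val(\sum_{j<d}c_j\xi^j)$ be the least $p$-adic valuation of the $c_j$. The
elements of nonnegative valuation are called {\bf integral}. They form a
discrete valuation ring $\OO$ with maximal ideal $p\OO$, whose residue field
has $p^d$ elements. The ring $\OO/p^r\OO$ is a free $\ZZ$-module with basis
$1,\xi,\dots,\xi^{d-1}$. We write $\pi:\OO\to\ZZ$ for the first coordinate, and
apply it to vectors entrywise.

The valuation of a matrix is the least valuation of its entries. We denote by
$A[W]$ the principal submatrix of $A$ on the index set $W$. If $A_{11}$ is
invertible, its {\bf Schur complement} in
$A=\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right]$
is $A/A_{11}=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Recall that Schur complements can
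be taken in several steps with the same result. For square $A$ we have
$\det A=\det A_{11}\det(A/A_{11})$, and if $A$ is invertible then
$(A/A_{11})^{-1}$ is the lower right block of $A^{-1}$.

The first two lemmas replace a system over $\ZZ$ by a nonsingular system over
$\F$.

\begin{Lem}\label{lem:perturb}
Let $C\in\Z^{K\times K}$, and let $\Omega=(\theta_{u-v})_{u,v}$ be a Toeplitz
matrix whose $2K-1$ parameters are chosen independently and uniformly from a
set of representatives of $\OO/p\OO$. Put $A=C+p^r\Omega$. For each fixed index
set $W$, with probability at least $1-K/p^d$ the matrix $A[W]$ is invertible
and $\val(A[W]^{-1})\ge-r$.
\end{Lem}

\begin{proof}
By the Smith form, there are $\Phi,\Psi$ invertible over $\OO$ with
$\Phi C[W]\Psi=\diag(\Sigma,p^r\Sigma')$, where $\Sigma$ is diagonal with
diagonal entries of valuation less than $r$, and $\Sigma'$ is integral of some
order $s$. Let $\Phi_2$ consist of the last $s$ rows of $\Phi$, and $\Psi_2$ of
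the last $s$ columns of $\Psi$. Then $\Phi A[W]\Psi=\diag(\Sigma,p^rI)B$, where
$B$ is integral and
\[
B\equiv\begin{bmatrix}I&0\\ *&\Sigma'+\Phi_2\Omega[W]\Psi_2\end{bmatrix}\pmod p .
\]
Hence the conclusion holds if $\det(\Sigma'+\Phi_2\Omega[W]\Psi_2)$ is nonzero
modulo $p$. This is a polynomial of degree at most $s\le K$ in the $\theta_j$,
and its part of degree $s$ is $\det(\Phi_2\Omega[W]\Psi_2)$. By the
Schwartz--Zippel lemma \cite{Sch}, it suffices to show that this part is a
nonzero polynomial over $\OO/p\OO$.

Over this field $\Phi_2$ and $\Psi_2$ have rank $s$. After row operations, the
last nonzero entries of the rows of $\Phi_2$ have indices $u_1<\dots<u_s$ in
$W$. After column operations, the first nonzero entries of the columns of
$\Psi_2$ have indices $v_1>\dots>v_s$ in $W$. The $(a,b)$ entry of
$\Phi_2\Omega[W]\Psi_2$ is then a linear form whose variable of largest index
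is $\theta_{u_a-v_b}$. So $\theta_{u_s-v_s}$ occurs only in the entry $(s,s)$.
Its coefficient in the determinant is a nonzero multiple of the leading minor
of order $s-1$, which is nonzero by induction.
\end{proof}

\begin{Lem}\label{lem:solutions}
Let $C\in\Z^{K\times K}$ and $b\in\Z^K$ be such that $Cx=b$ is solvable over
$\ZZ$. Let $A\in\OO^{K\times K}$ be invertible over $\F$, with
$A\equiv C\pmod{p^r}$ and $\val(A^{-1})\ge-r$. Then:
\begin{itemize}
\item[(i)] $A^{-1}b$ is integral, and $\pi(A^{-1}b)$ is a solution;
\item[(ii)] $y\mapsto\pi(p^rA^{-1}y)$ is a group homomorphism from
$(\OO/p^r\OO)^K$ onto the kernel of $C$ over $\ZZ$;
\item[(iii)] the number of solutions is $p^{\val(\det A)}$.
\end{itemize}
\end{Lem}

\begin{proof}
Note that $p^rA^{-1}$ is integral and that $\pi$ commutes with $C$. If
$x\in\Z^K$ represents a solution, then $b=Ax+p^ry$ with $y$ integral. So
$A^{-1}b=x+p^rA^{-1}y$ is integral and $CA^{-1}b\equiv b\pmod{p^r}$, which
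gives (i).

The map in (ii) is well defined, and its values lie in the kernel because
$Cp^rA^{-1}y\equiv p^ry\equiv0\pmod{p^r}$. If $x\in\Z^K$ represents an element
of the kernel, then $Ax=p^ry$ with $y$ integral, and so $x=p^rA^{-1}y$.

Finally, the invariant factors of $A$ over $\OO$ have valuation at most $r$.
Therefore the kernel of $A$ over $\OO/p^r\OO$ has $p^{d\val(\det A)}$ elements.
It is the direct sum of $d$ copies of the kernel of $C$ over $\ZZ$, and (iii)
follows.
\end{proof}

\begin{Ex}
Over $\Z_4$ take $C=\left[\begin{smallmatrix}1&1\\2&2\end{smallmatrix}\right]$,
$d=1$ and $\Omega=I$. Then
$A=\left[\begin{smallmatrix}5&1\\2&6\end{smallmatrix}\right]$ has determinant
$28$ and
$4A^{-1}\equiv\left[\begin{smallmatrix}2&1\\2&3\end{smallmatrix}\right]\pmod4$.
Thus the kernel of $C$ has $2^2$ elements and is generated by $(1,3)^\top$.
\end{Ex}

We store matrices by means of their displacement \cite{KKM}. Let $Z$ be the
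matrix with ones just below the diagonal and zeros elsewhere, and put
$\nabla A=ZA-AZ$. Thus $(\nabla A)_{u,v}=A_{u-1,v}-A_{u,v+1}$, where entries
outside $A$ are read as zero.

\begin{Def}
A {\bf record} of length $\alpha\ge1$ for $A\in\F^{m\times m}$ consists of the
first column of $A$, the last row of $A$, and matrices
$U,V\in\F^{m\times\alpha}$ with $\nabla A=UV^\top$. Its valuation is the least
valuation of these four parts.
\end{Def}

We say that $\widetilde X$ gives $X$ to {\bf accuracy} $\lambda$ if
$\val(\widetilde X-X)\ge\lambda$. Expanding products shows the following rule.
\begin{itemize}
\item[(P)] If quantities of valuation at least $-\kappa$ are given to accuracy
$\lambda$, where $\kappa,\lambda\ge0$, then a polynomial of degree $t\ge1$ in
them, with integral coefficients, is obtained to accuracy
$\lambda-(t-1)\kappa$.
\end{itemize}
An element of valuation at least $-\lambda$ can be rounded, to accuracy
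$\lambda$, to the form $p^{-\lambda}\sum c_j\xi^j$ with integers
$0\le c_j<p^{2\lambda}$. Between two roundings we shall only invert a scalar to
that accuracy, or evaluate exactly some polynomial expressions of bounded
degree. An {\bf operation} on the numbers that occur therefore costs
$\Ot(\lambda\log p)$ bit operations. By Kronecker substitution \cite{GG}, a
product of $m\times m$ polynomial matrices of degree less than $l$ costs as
much as $\Ot(m^\omega l)$ operations. Here $\Ot$ hides factors polynomial in
$d$ and in the logarithms of the dimensions, of $\lambda$ and of $\log p$.

The next lemma is due to Bostan, Jeannerod and Schost, for a slightly different
displacement operator. We include the argument because we apply it to
approximate records.

\begin{Lem}[\cite{BJS,BJMS}]\label{lem:product}
Given a record of length $\alpha$ for $A\in\F^{m\times m}$, one can multiply
$A$ by $t$ column vectors, or by $t$ row vectors, with
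$\Ot(m(\alpha+t)\alpha^{\omega-2})$ operations. On arbitrary input, each of the
two procedures multiplies by a matrix whose entries are fixed integer
polynomials of degree at most two in the entries of the record.
\end{Lem}

\begin{proof}
Let $\ee_0,\dots,\ee_{m-1}$ be the unit vectors. We have
$A\ee_{j+1}=ZA\ee_j-UV^\top\ee_j$, which expresses $A$ by polynomials of the
stated kind. If $\alpha>m$, we form $UV^\top$ and $A$ and use ordinary block
multiplication.

Let $\alpha\le m$, and identify $\ee_j$ with $D^j$. Let $a$ be the first column
of $A$, let $U_c$ be the columns of $U$, and let $V_c^*$ be the columns of $V$
read backwards. The recurrence gives
\[
Ay\equiv ay-D^{-m}\Big(\big(\textstyle\sum_cU_cV_c^*\big)y
-\sum_cU_c\,(V_c^*y\bmod D^m)\Big)\pmod{D^m}.
\]
It suffices to compute the last sum for $\alpha$ vectors $y$ with
$\Ot(m\alpha^{\omega-1})$ operations. Padding with zeros and multiplying the
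$V_c^*$ by a power of $D$, we may suppose that $\alpha$ and $m$ are powers of
two. We then have the case $s=1$ of the following problem: compute
$u\,(XY^\top\bmod D^l)$, where $u=(U_1,\dots,U_\alpha)$, $l=m/s$, and $X,Y$ are
$\alpha\times s$ matrices of degree less than $l$.

For $s<\alpha$, split $X=X_0+D^{l/2}X_1$ and $Y=Y_0+D^{l/2}Y_1$ into parts of
degree less than $l/2$. Then
\[
XY^\top\bmod D^l=X_0Y_0^\top
+D^{l/2}\big([X_0\ X_1][Y_1\ Y_0]^\top\bmod D^{l/2}\big).
\]
Cut $u$ into $s$ rows of degree less than $l$. In this way $(uX_0)Y_0^\top$
costs $\Ot((\alpha/s)s^\omega l)\le\Ot(m\alpha^{\omega-1})$ operations, and one
problem with $2s$ in place of $s$ is left. For $s=\alpha$, two products of
$\alpha\times\alpha$ matrices of degree less than $m/\alpha$ finish the
computation.

For row vectors, let $R$ be the matrix that reverses the coordinates. Then
$\nabla(RA^\top R)=-(RV)(RU)^\top$, and the first column of $RA^\top R$ is the
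reversed last row of $A$. So the same procedure applies.
\end{proof}

Records of submatrices, Schur complements and inverses are given by explicit
formulas. Identities of this type are classical, see \cite{JM} and the
references there.

\begin{Lem}\label{lem:formulas}
Let $\nabla A=UV^\top$. Partition $A$ into four blocks with $A_{11}$
invertible, partition the rows of $U$ and $V$ accordingly, and put
\[
S=A/A_{11},\qquad G=\begin{bmatrix}-A_{21}A_{11}^{-1}&I\end{bmatrix},\qquad
F=\begin{bmatrix}-A_{11}^{-1}A_{12}\\ I\end{bmatrix}.
\]
Let $\ff$ be the last unit vector of the first block and $\ee$ the first unit
vector of the second block. Then
\begin{align}
\nabla A_{11}&=U_1V_1^\top+(A_{12}\ee)\ff^\top,\label{eq:sub}\\
\nabla S&=(GU)(V^\top F)-(S\ee)(\ff^\top A_{11}^{-1}A_{12}).\label{eq:schur}
\end{align}
If $A$ is invertible, then
\begin{equation}\label{eq:inv}
\nabla(A^{-1})=-(A^{-1}U)(V^\top A^{-1}),\qquad
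A^{-1}=\diag(A_{11}^{-1},0)+FS^{-1}G.
\end{equation}
\end{Lem}

\begin{proof}
In block form,
$Z=\left[\begin{smallmatrix}Z&0\\ \ee\ff^\top&Z\end{smallmatrix}\right]$. The
upper left block of $ZA-AZ=UV^\top$ gives \eqref{eq:sub}. Since $GA=[0\ S]$ and
$AF=\left[\begin{smallmatrix}0\\S\end{smallmatrix}\right]$, we have
$G(ZA-AZ)F=ZS-S(Z-\ee\ff^\top A_{11}^{-1}A_{12})$, which is \eqref{eq:schur}.
Multiplying $\nabla A$ by $A^{-1}$ on both sides gives the first identity in
\eqref{eq:inv}. The second is block inversion.
\end{proof}

Whenever we form a new record, its first column and last row are obtained by
multiplying with unit vectors.

\begin{Def}
A square matrix $A$ over $\F$ is {\bf regular} if $\val(A)\ge-r$ and every
leading principal submatrix $A'$, including $A$, is invertible and satisfies
$\val(A'^{-1})\ge-r$ and $\val(A/A')\ge-r$.
\end{Def}

By the properties of Schur complements recalled above, if $A$ is regular then
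so are $A_{11}$ and $A/A_{11}$. We invert regular matrices by the recursion of
Morf \cite{Morf} and of Bitmead and Anderson \cite{BA}. A Newton step in each
call keeps the losses of accuracy from adding up.

\begin{Lem}\label{lem:inverse}
There is an absolute constant $c$ with the following property. Let $A$ be
regular of order $m$, and put $j_0=\lceil\log_2m\rceil$. Let $A$ have a record
of length $\alpha$ and valuation at least $-\kappa$, where
$\kappa\ge r(j_0+1)$. Given this record to accuracy
$\lambda\ge c\kappa(j_0+1)$, one can compute $\val(\det A)$ exactly, and the
record \eqref{eq:inv} of $A^{-1}$ to accuracy $\lambda-12\kappa$, with
$\Ot(m\alpha^{\omega-1})$ operations.
\end{Lem}

\begin{proof}
We split $A$ into blocks of orders $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$
and recurse on $A_{11}$ and $S$, with the records \eqref{eq:sub} and
\eqref{eq:schur}. Consider first the exact quantities. All matrices in the
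recursion are regular, so $F$ and $G$ always have valuation at least $-2r$.
Hence a record at depth $t$ has length $\alpha+t$ and valuation at least
$-\kappa-2rt$. With $\mu=3\kappa$, all these matrices and records, and those of
the inverses, have valuation at least $-\mu$.

We claim that, for a suitable absolute constant $c_0\ge1$, a call of order at
most $2^j$ with input accuracy $\lambda\ge(j+3)c_0\mu$ can return accuracy
$\lambda-4\mu$. In order one, the entry has valuation between $-r$ and $r$.
Its approximation determines this valuation and gives the inverse to accuracy
$\lambda-2r$, so the claim holds.

In larger order we compute the record of $A_{11}$, make the first recursive
call, compute the record of $S$, and make the second call. The valuations of
the two determinants are added. The second formula in \eqref{eq:inv}, evaluated
by Lemma \ref{lem:product} on the approximate records, now multiplies columns
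by a matrix $X=A^{-1}+\delta$. So far we have used a bounded number of
polynomial expressions of bounded degree, and two calls that lose $4\mu$ each.
By (P), there is an absolute constant $c_0$ such that both calls receive
accuracy at least $\lambda-c_0\mu$ and such that
$\val(\delta)\ge\lambda-c_0\mu$. In particular the induction hypothesis applies
to both calls.

The input record multiplies columns by a matrix $A+\eta$ with
$\val(\eta)\ge\lambda-\mu$. We can therefore multiply by
\[
X'=2X-X(A+\eta)X=A^{-1}-\delta A\delta-X\eta X .
\]
Here $\val(\delta A\delta)\ge2(\lambda-c_0\mu)-\mu\ge\lambda$ and
$\val(X\eta X)\ge\lambda-3\mu$. Applying $X'$ to the approximation of $U$ and
to the first unit vector gives $A^{-1}U$ and the first column of $A^{-1}$ to
accuracy $\lambda-4\mu$. The same argument for rows gives $V^\top A^{-1}$ and
the last row. This proves the claim, and we take $c=9c_0$.

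Each call uses Lemma \ref{lem:product} a bounded number of times, with
$O(\alpha+j_0)$ vectors. The orders of the calls at a given depth add up to at
most $m$, which gives the cost.
\end{proof}

The deterministic decoder needs only the following consequence of
\cite[Chapter 7]{Sto}. It is shown there that the Smith form of a square matrix
of order $m$ over $\ZZ$, together with transforming matrices, can be computed
at the cost of a matrix product of order $m$, up to logarithmic factors. This
also solves linear systems of that order.

\begin{Lem}\label{lem:smith}
Given an $a\times b$ matrix $G$ over $\ZZ$, the size of its column module and a
generating set of least cardinality can be computed deterministically with
$\Ot((a+b)b^{\omega-1}r\log p)$ bit operations.
\end{Lem}

\begin{proof}
One Smith form replaces $2b$ rows by $b$ rows with the same span. Repeating
this, we obtain a $b\times b$ matrix with the same kernel as $G$. Let $\Psi$ be
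the right transforming matrix of its Smith form. The kernel of $G\Psi$ is a
product of ideals. Hence the column module is the direct sum of the cyclic
modules generated by the nonzero columns of $G\Psi$.
\end{proof}

\section{A sliding decoding algorithm for erasures}

Let $\C\subset\ZZ^n[D]$ be a convolutional code, that is, a $\ZZ[D]$-submodule.
Let $H(D)=\sum_{l=0}^\nu H^lD^l$ be a parity-check matrix with at most $n$
rows. As in \cite{LNP}, we require only that $\C\subset\ker H(D)$, and lists
are defined by the equations of $H(D)$. Adding zero rows, we take each $H^l$ to
be $n\times n$. Fix a delay $T\ge0$ and put $N=n(\nu+T+1)$.

A codeword $\sum_jw^jD^j$ is sent, and the blocks $w^j$ with $j<0$ are zero and
known. The {\bf position} $(j,a)$ is the $a$-th coordinate of $w^j$, and $j$ is
its {\bf time}. At the start of {\bf stage} $i\in\Z$ the receiver learns the
symbols of $w^{i+T}$ that were not erased. It may also learn any of the missing
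symbols of $w^{i-1}$, for instance because they have just been decoded or
retransmitted. The {\bf window} of stage $i$ consists of the positions with
time in $[i-\nu,i+T]$. Let $E_i$ be the set of positions in the window whose
symbols are still unknown.

\begin{Def}
The {\bf list} $\LL_i\subset\ZZ^{E_i}$ is the set of values of the unknown
symbols for which
\begin{equation}\label{eq:window}
\sum_{l=0}^{\nu}H^lw^{j-l}=0,\qquad j=i,\dots,i+T.
\end{equation}
The set of blocks $w^i$ that occur in these solutions is denoted by $\LL_i^0$.
\end{Def}

If all blocks before $w^i$ are known, \eqref{eq:window} is the system
considered in \cite{LNP}. We do not need this assumption. The list contains the
transmitted values, so it is a coset of a submodule $\KK_i$. To {\bf describe}
a coset means to give one of its elements and generators of the submodule.

A {\bf burst} is a maximal subset of $E_i$ of the form
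$\{(j,a),(j+1,a),\dots,(j',a)\}$. In particular, a run of completely erased
blocks counts as $n$ bursts, however long it is. We assume that positive
integers $e,\beta,g$ are known such that, at every stage, $E_i$ has at most $e$
elements and at most $\beta$ bursts, and $\KK_i$ can be generated by $g$
elements. We may take $\beta,g\le e\le N$. Note also that $\KK_i$ can always be
generated by $\log_p|\LL_i|$ elements.

The following example shows why we compute the size of the list from a
determinant, and not from ranks modulo $p$.

\begin{Ex}
Over $\Z_4$, let
$H(D)=\left[\begin{smallmatrix}1&1&0\\1&3&1\end{smallmatrix}\right]$ and $T=0$.
Send the zero word and erase its first two symbols. The matrix of the system is
$\left[\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right]$. Neither row is
divisible by $2$, and the rank modulo $2$ is one. The product formula in
Section 3 of the arXiv version of \cite{LNP}, applied to these rows, gives
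$2\cdot2=4$ solutions. However, the list is $\{(0,0),(2,2)\}$. This agrees with
Lemma \ref{lem:solutions}, as the determinant is $2$.
\end{Ex}

The decoder has two modes. In the {\bf short mode} it describes $\LL_i^0$, and
we let $Q_i$ be the set of the $n$ positions of $w^i$. In the {\bf full mode}
it describes $\LL_i$, and we let $Q_i=E_i$. Given an error probability
$\varepsilon\in(0,1/2)$, we put
\[
(q,\gamma)=\begin{cases}
\big(n,\ n+\lceil\log_2(2/\varepsilon)\rceil\big)&\text{in the short mode,}\\
\big(n+e,\ n+g+\lceil\log_2(2/\varepsilon)\rceil\big)&\text{in the full mode.}
\end{cases}
\]

\medskip
\noindent\textbf{The schedule}:
Let $h\ge1$ be minimal with $2^h\ge\nu+T+1$. A {\bf node} is a pair
$(\ell,\tau)$, where $0\le\ell\le h$ and $\tau$ is a multiple of $2^\ell$. Its
{\bf range} is the interval of integers $I(\ell,\tau)=[\tau,\tau+3\cdot2^\ell]$.
The work for this node is spread evenly over the stages
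$\tau,\dots,\tau+2^\ell-1$. Nodes with $\ell=h$ are {\bf roots}, and nodes with
$\ell=0$ are {\bf leaves}.

For $\ell<h$, the {\bf parent} of $(\ell,\tau)$ is $(\ell+1,\tau')$, where
$\tau'$ is the largest multiple of $2^{\ell+1}$ with
$\tau'+2^{\ell+1}\le\tau$. Thus the parent is finished before stage $\tau$
begins. Moreover $\tau-\tau'\le3\cdot2^\ell$, and hence
\begin{equation}\label{eq:nested}
I(\ell,\tau)\subset I(\ell+1,\tau').
\end{equation}

\medskip
\noindent\textbf{The systems}:
Fix a root $(h,\tau_0)$. The following objects are shared by all its
descendants. Let $\Theta=[\tau_0-\nu,\tau_0+3\cdot2^h+T]$. For
$x=(x^j)_{j\in\Theta}$ define $(\HH x)^j=\sum_lH^lx^{j-l}$, $j\in\Theta$,
omitting the terms with $j-l\notin\Theta$. For $i\in I(h,\tau_0)$ put
\begin{equation}\label{eq:system}
C_i=\begin{bmatrix}\Delta_i&0&0\\0&\Delta_i'&0\\ \HH&-I&0\end{bmatrix},\qquad
b_i=\begin{bmatrix}c_i\\0\\0\end{bmatrix}.
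\end{equation}
Here $\Delta_i$ is diagonal, with $0$ at the positions in $E_i$ and $1$
elsewhere. The matrix $\Delta_i'$ is diagonal, with $1$ at the times
$i,\dots,i+T$ and $0$ elsewhere. The vector $c_i$ contains the known symbols of
the window of stage $i$ and is zero elsewhere. Elements of $\ZZ$ are
represented by integers in $[0,p^r)$.

A vector $(x,z,z')$ solves the system with matrix $C_i$ and right-hand side
$b_i$ if and only if $x$ agrees with $c_i$ outside $E_i$, $z=\HH x$, and $z$
vanishes at the times $i,\dots,i+T$. The part $z'$ is free and only makes the
matrix square. So the solutions over $\ZZ$ are in bijection with
$\LL_i\times\ZZ^{n|\Theta|}$. We regard $Q_i$ as a set of indices of $x$.

The order of $C_i$ is $K=3n|\Theta|\le12n2^h=O(N)$. We order the indices first
by the block in \eqref{eq:system}, then by the coordinate $a$, and then by
time. They form $3n$ consecutive copies of $\Theta$, which we call
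{\bf tracks}.

Let $d=\lceil\log_p(2K^2/\varepsilon)\rceil$. Choose $\Omega$ as in Lemma
\ref{lem:perturb}, and independently a uniformly random $K\times\gamma$ matrix
$Y$ over $\OO/p^r\OO$. For both we use representatives with least nonnegative
integer coordinates. Put
\[
A_i=C_i+p^r\Omega,\qquad
M_i=\begin{bmatrix}A_i&[\,b_i\ \ p^rY\,]\\ B_i&0\end{bmatrix},
\]
where the rows of $B_i$ are the unit vectors $\ee_u^\top$ with $u\in Q_i$.

To each node we attach a set $J(\ell,\tau)$ of indices. For the root it is the
set of all indices, and for a leaf it is empty. For any other node, with range
$I$, it consists of the indices whose time lies in
$(I-\nu)\cup I\cup(I+T)$. Every $J(\ell,\tau)$ has $O(n2^\ell)$ elements and is
a union of at most $9n$ intervals. By \eqref{eq:nested} it is contained in the
set of the parent.

In passing from stage $i-1$ to stage $i$, the data in \eqref{eq:system} change
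only at the times $i-1-\nu$, $i-1$ and $i+T$. New elements of $Q_i$ have time
$i$ or $i+T$. This gives the property on which the algorithm rests.
\begin{itemize}
\item[(L)] Let $\ell\ge1$, $J=J(\ell,\tau)$ and $i\in I(\ell,\tau)$. Then
$A_i-A_\tau$ is diagonal and supported on $J$, the vector $b_i-b_\tau$ is
supported on $J$, and $Q_i\subset Q_\tau\cup J$.
\end{itemize}

\medskip
\noindent\textbf{List decoding}:
Let $J=J(\ell,\tau)$, and let $J^c$ be its complement among the $K$ indices.
The node $(\ell,\tau)$ stores
\begin{equation}\label{eq:state}
M_\tau/A_\tau[J^c]=\begin{bmatrix}S&Y^*\\B^*&X^*\end{bmatrix}
\qquad\text{and}\qquad \sigma=\val(\det A_\tau[J^c]).
\end{equation}
The block $S$, which is indexed by $J$, is stored as a record. The other three
blocks are stored entry by entry. A root makes its random choices and stores
$M_\tau$ and $\sigma=0$. Any other node starts from a copy of the data of its
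parent $(\ell+1,\tau')$, whose index set we call $J'$, and proceeds as follows.

\begin{description}
\item[\underline{Step 1}:] Add $(A_\tau-A_{\tau'})[J']$ to $S$, and add the
restriction of $b_\tau-b_{\tau'}$ to $J'$ to the first column of $Y^*$. In
$[B^*\ X^*]$, delete the rows of $Q_{\tau'}\setminus Q_\tau$, and insert a row
$[\ee_u^\top\ 0]$ for each $u\in Q_\tau\setminus Q_{\tau'}$.
\item[\underline{Step 2}:] Reorder $J'$ so that $J'\setminus J$ precedes $J$,
keeping the order within each of the two parts.
\item[\underline{Step 3}:] Take the Schur complement of the {\bf pivot}
$S[J'\setminus J]$ in the whole matrix, and add the valuation of the
determinant of the pivot to $\sigma$.
\end{description}

\noindent\underline{\emph{Output data}}: At stage $i$, take $X^*$ and $\sigma$
from the leaf $(0,i)$. Return the first column of $\pi(-X^*)$ as an element of
the coset, the other $\gamma$ columns as generators, and $\sigma-rn|\Theta|$ as
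$\log_p|\LL_i|$.

\medskip
A node $(\ell,\tau)$ uses only what the receiver knew at stage $\tau$. To make
this available, each symbol is stored with the stage at which it became known.
The ancestors of the leaves with $i\ge0$ have $\tau\ge-3\cdot2^h$. We therefore
start at stage $-3\cdot2^h$ and skip nodes whose parent has not been computed.
The stages before $-T$ involve no received data and form a precomputation.

\begin{Lem}\label{lem:correct}
Let the codeword and the sets $E_j$ be independent of the random choices, and
fix $i\ge0$. In exact arithmetic, the following hold with probability at least
$1-\varepsilon$.
\begin{itemize}
\item[(i)] On the path from the root to the leaf $(0,i)$, every pivot is
regular, Steps 1--3 produce \eqref{eq:state}, and the matrix obtained after
each step has valuation at least $-r$.
\item[(ii)] The output of stage $i$ is correct.
\end{itemize}
\end{Lem}

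\begin{proof}
List the $K$ indices in the order in which they are eliminated along the path.
This order does not depend on $\Omega$. Apply Lemma \ref{lem:perturb} to $C_i$
and to each of its $K$ initial segments $W$. With probability at least
$1-K^2/p^d\ge1-\varepsilon/2$, all the $A_i[W]$ have inverses of valuation at
least $-r$. Assume that this holds. Since $A_i$ is integral, it is then regular
when written in this order.

Let $(\ell,\tau)$ be a node on the path, with index set $J$. We have
$A_\tau[J^c]=A_i[J^c]$. For the leaf this is trivial, and for the other nodes
it follows from \eqref{eq:nested} and (L). Now suppose that the parent stores
\eqref{eq:state}. By (L) for the parent, the pivot rows and columns indexed by
$J'^c$ are the same in $M_{\tau'}$ and $M_\tau$, except for the deleted and
inserted rows of $B$, and the inserted rows vanish on $J'^c$. Hence Step 1
gives $M_\tau/A_\tau[J'^c]$. The pivot of Step 3 is $A_i[J^c]/A_i[J'^c]$, which
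is regular, and Step 3 gives \eqref{eq:state}. After each step we have the
Schur complement, in an integral matrix, of a block whose inverse has valuation
at least $-r$. This proves (i).

At the leaf, $-X^*=B_iA_i^{-1}[\,b_i\ \ p^rY\,]$ and $\sigma=\val(\det A_i)$.
By Lemma \ref{lem:solutions}, the returned element and the returned size are
correct. As $Y$ is independent of $\Omega$, the other $\gamma$ columns are
independent and uniform in the submodule to be described. This module has $g'$
generators, where $g'=n$ in the short mode and $g'=g$ in the full mode. It
therefore has fewer than $p^{g'}$ maximal submodules, each of index $p$. The
probability that one of them contains all $\gamma$ columns is at most
$p^{g'-\gamma}\le\varepsilon/2$. This proves (ii).
\end{proof}

\section{Complexity Analysis}

We count bit operations and assume a source of uniformly random digits in
$\{0,\dots,p-1\}$. From now on $\Ot$ hides factors polynomial in $\log N$,
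$\log r$, $\log\log p$ and $\log(1/\varepsilon)$. An operation in $\Z_p$ costs
$\Ot(\log p)$ bit operations, so the factor $\log p$ should be dropped in a
comparison with \eqref{eq:old}.

\begin{Thm}\label{thm:main}
Let $H(D)$ be any parity-check matrix over $\ZZ$ with $n$ columns and at most
$n$ rows, and let $T$ be any delay. Suppose it is known that at every stage the
window has at most $e$ unknown symbols, in at most $\beta\le e$ bursts, and
that $\KK_i$ can be generated by $g\le e$ elements. Let the codeword and the
sets $E_i$ be independent of the random choices of the decoder. Then the
algorithm of Section 3 can be implemented so that at each stage $i\ge0$:
\begin{itemize}
\item[(i)] in the short mode, it computes $\log_p|\LL_i|$ and a description of
$\LL_i^0$ with
\[
\Ot\big(n(n+\beta)^{\omega-1}\,r\log p\big)
\]
bit operations;
\item[(ii)] in the full mode, it computes $\log_p|\LL_i|$ and a description of
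$\LL_i$ with
\[
\Ot\Big((n+e)\big(n(n+\beta)^{\omega-2}+gn^{\omega-2}\big)\,r\log p\Big)
\]
bit operations.
\end{itemize}
The bounds hold in the worst case, and each output is correct with probability
at least $1-\varepsilon$. The precomputation consists of choosing $f$ and of
$O(\nu+T+1)$ stages of the same cost.
\end{Thm}

\begin{proof}
Put $\alpha=n+\beta$. Consider the path to the leaf $(0,i)$, and assume the
conclusions of Lemma \ref{lem:correct}. We bound in turn the records, the
accuracy and the number of operations.

Call a {\bf jump} of a sequence a pair of consecutive terms that differ. The
diagonal of every $C_\tau$ has $O(\alpha)$ jumps: they occur only at the ends
of tracks, of bursts, and of the time interval $[\tau,\tau+T]$. For a diagonal
matrix, $\nabla$ has one nonzero entry for each jump. In
$A_\tau-\diag(\Delta_\tau,\Delta'_\tau,0)$ the block formed by any two tracks
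is Toeplitz. So $\nabla$ of this matrix is supported on the first rows and the
last columns of the $3n$ tracks. It follows that the root has an integral
record of length $O(\alpha)$, which is written down with $O(K\alpha)$
operations.

The diagonal matrix added in Step 1 has $O(\alpha)$ jumps, because passing to a
subsequence does not increase their number. So Step 1 adds $O(\alpha)$ integral
columns to $U$ and $V$.

The permutation matrix $\Pi$ of Step 2 rearranges $O(n)$ intervals. Hence
$\Gamma=\Pi^\top Z\Pi-Z$ has $O(n)$ nonzero entries, all equal to $\pm1$, and
\[
\nabla(\Pi S\Pi^\top)=\Pi(\nabla S+\Gamma S-S\Gamma)\Pi^\top .
\]
So Step 2 adds $O(n)$ columns to $U$ and $V$. Up to sign and order of the
entries, these are unit vectors and rows or columns of $S$, which we obtain
from Lemma \ref{lem:product}.

In Step 3 we form the record of the pivot by \eqref{eq:sub} and invert the
pivot by Lemma \ref{lem:inverse}. We then form the new record by
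\eqref{eq:schur}. At a leaf the pivot is all of $S$, and only the inversion is
needed. Step 3 adds one column, and its factors $F$ and $G$ have valuation at
least $-2r$.

There are $h\le\log_2K$ nodes below the root on the path. Thus every exact
record on the path has length $O(\alpha h)$ and valuation at least
$-r-2rh\ge-\kappa$, where $\kappa=2r(\lceil\log_2K\rceil+1)$. By (P) and Lemma
\ref{lem:inverse}, each node loses $O(\kappa)$ in accuracy, as long as the
hypothesis of that lemma on the accuracy is met. The data of the root are
exact. Consequently there is a working accuracy
\[
\lambda=O(\kappa\log K)=O(r\log^2K)
\]
for which that hypothesis is met at every node, and for which the leaf obtains
$\sigma$ exactly and $X^*$ to accuracy $r$. This determines the output. Since
$d=O(\log(N/\varepsilon))$, an operation costs $\Ot(r\log p)$ bit operations.

Now consider a node $(\ell,\tau)$ with $\ell<h$. Its parent has
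$|J'|=O(n2^\ell)$ indices, $B^*$ has at most $q$ rows, and $Y^*$ has $\gamma+1$
columns. By Lemmas \ref{lem:product} and \ref{lem:inverse}, the records and the
new blocks $B^*$ and $Y^*$ cost
$\Ot(n2^\ell(\alpha+q+\gamma)\alpha^{\omega-2})$ operations. The new block
$X^*$ needs one more product, of dimensions at most $q\times|J'|$ by
$|J'|\times(\gamma+1)$. As $q,\gamma\ge n$, cutting into $n\times n$ blocks
does this with $\Ot(2^\ell q\gamma n^{\omega-2})$ operations. The sum of these
two bounds, with $\ell=h$, also covers the work of a root. A node that exceeds
its bound or meets a division by zero is abandoned, together with its
descendants. This does not happen on our path, and it makes the time bounds
unconditional.

At each stage at most one node is in progress for each of the $h+1=O(\log K)$
values of $\ell$, and its work is spread over $2^\ell$ stages. So a stage costs
\[
\Ot\big(n(\alpha+q+\gamma)\alpha^{\omega-2}+q\gamma n^{\omega-2}\big)
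\]
operations. In the short mode $q,\gamma=\Ot(n)$, and we get (i). In the full
mode $\alpha\le q=n+e$ and $\gamma=\Ot(n+g)$ with $g\le e$, and we get (ii).
\end{proof}

A receiver will usually fill in the symbols of $w^i$ on which all elements of
$\LL_i^0$ agree, and then later sets $E_j$ depend on earlier outputs. Up to the
first wrong output, however, these sets are those of an error-free run, which
do not depend on the random choices. Hence the first $t$ outputs are all
correct with probability at least $1-t\varepsilon$.

If we do not exploit the bursts, the same schedule works without randomness.
For $r=1$, the first bound below is what one expects from the look-ahead
algorithms of \cite{SM,Kav,BNS} with $O(n)$ updates per stage.

\begin{Thm}\label{thm:det}
Let $H(D)$, $T$, $e$ and $g$ be as in Theorem \ref{thm:main}. After a
precomputation of $O(\nu+T+1)$ stages, a deterministic decoder can describe
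$\LL_i^0$ at every stage with $\Ot(nN^{\omega-1}r\log p)$ bit operations. It
can describe $\LL_i$ and compute $\log_p|\LL_i|$ at every stage with
$\Ot((nN^{\omega-1}+eg^{\omega-1})r\log p)$ bit operations.
\end{Thm}

\begin{proof}
We keep the nodes and their index sets, and discard the indices of $z'$. Each
row in the first two blocks of \eqref{eq:system} is a condition on the single
coordinate of $(x,z)$ with the same index. For a node $(\ell,\tau)$ with index
set $J$, consider the vectors $(x,\HH x)$ that satisfy the conditions of stage
$\tau$ at all indices outside $J$. The node stores a description, with the
least number of generators, of their projection to $J\cup Q_\tau$. At a root
this is the graph of $\HH$. At the leaf $(0,i)$ it is $\LL_i^0$ or $\LL_i$,
according to the mode.

Let $g'=n$ in the short mode and $g'=g$ in the full mode. An element of the
stored module that vanishes on $J$ comes from a vector that satisfies all the
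homogeneous conditions of stage $\tau$. These elements therefore form a
submodule of a module with $g'$ generators. Over $\ZZ$, such a submodule again
has $g'$ generators. The quotient by it embeds in $\ZZ^J$. So the stored module
has at most $|J|+g'$ generators.

By (L), a node and its parent impose the same conditions outside $J'$, and
$J\cup Q_\tau\subset J'\cup Q_{\tau'}$. Thus the coset of the node is obtained
from that of its parent by imposing the conditions of stage $\tau$ on
$J'\setminus J$ and then projecting. This means solving a system of order
$O(|J'|+g')$ for the coefficients of the generators, substituting the
solutions, and applying Lemma \ref{lem:smith}, which also gives the size. As
$g'\le q$, the cost is
\[
\Ot\big((n2^\ell+q)(n2^\ell+g')^{\omega-1}\,r\log p\big),
\]
which for $\ell=h$ also covers a root. Divide by $2^\ell$ and use
$n2^\ell,q=O(N)$. The cost per stage, summed over $\ell$, is
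$\Ot((nN^{\omega-1}+(n+q)g'^{\,\omega-1})r\log p)$. Since $g'\le N$, both
bounds follow.
\end{proof}

To compare with \eqref{eq:old}, fix $n$ and $p$ and take $\omega=2.251$. By
Theorem \ref{thm:main}, the whole list of each window is described with
$\Ot(re(\beta^{0.251}+g))$ bit operations, and the term $reg$ is the number of
digits in $g$ vectors of length $e$. In particular, suppose that $e$ and $\nu$
are proportional to $T$ and that the lists have size polynomial in $T$. Then
the cost per window falls from $O(rT^{2.8})$ to $\Ot(rT^{1.251})$, and by
Theorem \ref{thm:det} this bound is also reached deterministically.

\end{document}
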